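\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\pdH{{\cal H}^+(p)}
\def\cM{{\cal M}}
\def\cE{{\cal E}}
\def\cA{{\cal A}}
\def\cK{{\cal K}}
\def\tr{\operatorname{tr}}
\def\Rr{{\rm Rr}}
\def\Emap{{\rm Emap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Order-Sharp Lower Bound on the Excess Riemannian Risk of the Fr\'echet Mean of Three or More Matrices under Non-Scalar Isotropic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating a real or complex covariance matrix from $N\geq3$ independent, identically distributed noisy copies. The noise is multiplicative, unitarily invariant, has a finite intrinsic second moment, and is not almost surely a multiple of the identity. It is otherwise arbitrary. We prove that the sample Fr\'echet mean is never the best congruence-equivariant estimator under Riemannian risk. Some equivariant estimator with the same determinant, and hence the same intrinsic bias, has risk smaller by at least $cN^{-3}$, where $c>0$ depends on the noise law. The order $N^{-3}$ is attained by Riemannian Gaussian noise. If the noise, normalized to unit determinant, is not Riemannian Gaussian, the gap has order $N^{-1}$. A matrix version of the Kagan--Linnik--Rao theorem follows.
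\end{abstract}

\section{Introduction}
This paper asks whether any isotropic noise model makes the sample Fr\'echet mean the best way to average covariance matrices, when error is measured in the geometry that defines that mean.

Zhuang and Walden \cite{ZW} compared the Fr\'echet mean with the simple average of $N$ complex Wishart matrices, using the intrinsic criteria of \cite{OC,Smith}. They showed that the simple average has the smaller intrinsic bias for $N\geq2$, and the smaller Riemannian risk as $N\to\infty$. Both conclusions arise because the Fr\'echet mean is too small by a known scalar factor. One could therefore hope to rescue it by removing that factor, or by changing the model. For Riemannian Gaussian noise, for example, it is the maximum likelihood estimator \cite{Said}.

The natural competitors are the estimators which, like both averages, commute with a change of basis. On the real line the corresponding question has a classical answer. For $N\geq3$ centred errors of finite variance, the sample mean is the best equivariant estimator \cite{Pitman} exactly when the errors are normal; this is the theorem of Kagan, Linnik and Rao \cite{KLR}. On homogeneous manifolds the closest work is by McCormack and Hoff \cite{MH}. They express the best equivariant estimator as a posterior Fr\'echet mean and compute it in several conjugate models, but do not determine the models in which it equals the sample Fr\'echet mean. Shrinkage estimators \cite{JS,MHStein} give up full equivariance. The limit theorems and expansions in \cite{BP,Pennec} describe the error of the Fr\'echet mean itself, not its distance from the optimum.

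Our main result is that the verdict of \cite{ZW} against the Fr\'echet mean extends to every non-scalar isotropic noise law with a finite intrinsic second moment, at every $N\geq3$, and survives any constant rescaling (Theorem~\ref{thm:one}). The better estimator depends on the law and need not be the simple average. The excess risk is at least of order $N^{-3}$, and an example shows that this order cannot be improved (Theorem~\ref{thm:two}). The restrictions to $N\geq3$ and to non-scalar noise are both necessary (Section~\ref{sec:comp}).

\section{Preliminaries}

\subsection{Isotropic noise}
Matrices are $p\times p$, over $\mathbb C$ or over $\mathbb R$. In the real case, read symmetric for Hermitian and orthogonal for unitary. Let $\pdH$ be the set of positive definite Hermitian matrices, on which $GL(p)$ acts by $L\cdot P=LPL^H$. The Frobenius inner product and norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$. We observe
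\[
S_j=\Sigma^{1/2}\cdot R_j,\qquad j=1,\ldots,N,
\]
where $\Sigma\in\pdH$ is unknown and the $R_j$ are independent copies of a random matrix $R\in\pdH$.

We call the noise \emph{isotropic} if $U\cdot R$ has the law of $R$ for every unitary $U$, and $E|\log R|^2<\infty$. No density is assumed. We call it \emph{non-scalar} if $R$ is not almost surely a multiple of $I$; this requires $p\geq2$.

Positive constants $c,C$ may depend on $p$ and the noise law, and may change from line to line. The $L^q$ norm of a random quantity is $\|\cdot\|_q$. Bounds on it are asserted for every fixed $q<\infty$.

\subsection{Riemannian manifold}
We use the invariant metric $\tr(P^{-1}VP^{-1}W)$ at $P$, and represent the tangent vector $P^{1/2}VP^{1/2}$ by $V$. The metric then becomes the Frobenius inner product. The exponential map, logarithmic map and distance are
\[
\Emap_P(V)=P^{1/2}\cdot e^V,\qquad \ell(P,Q)=\log(P^{-1/2}\cdot Q),\qquad d(P,Q)=|\ell(P,Q)|.
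\]
The \emph{shape} of $P$ is $P^\circ=P/(\det P)^{1/p}$, and
\begin{equation}\label{eq:split}
d^2(P,Q)=d^2(P^\circ,Q^\circ)+p^{-1}\log^2(\det P/\det Q).
\end{equation}

The shapes form a complete, simply connected manifold $\cM$ of nonpositive curvature. Its tangent space is the space $\cE$ of traceless Hermitian matrices, on which unitary conjugation acts irreducibly. Put $n=\dim\cE$. The distance between two geodesics is a convex function of time, and $|\log P-\log Q|\leq d(P,Q)$ \cite[Ch.~6]{Bhatia}.

The Riemannian volume is written $dy$. In the coordinate $Y=\log y$ its density $J$ is even, with $1\leq J(Y)\leq e^{C|Y|}$ and $J(Y)=1+O(|Y|^2)$ near zero. The group $G=\{L:|\det L|=1\}$ is unimodular. Its Haar measure can thus be normalized so that $L\mapsto L\cdot z$ carries it to $dy$, for every $z\in\cM$.

A \emph{Riemannian Gaussian} law, on $\pdH$ or on $\cM$, has density proportional to $\exp\{-d^2(I,\cdot)/(2\sigma^2)\}$ with respect to volume, for some $\sigma>0$.

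\subsection{Hessian of the squared distance}
Let $X$ be Hermitian with eigenvalues $x_k$. In an eigenbasis of $X$, let the operators $H(X)$ and $H_0(X)$ on $\cE$ multiply entry $(k,l)$ by $t\coth t$ and by $|t|$, respectively, where $t=(x_k-x_l)/2$. In the operator order,
\begin{equation}\label{eq:H}
1\leq H(X)\leq1+\min(|X|,|X|^2),\qquad 0\leq H(X)-H_0(X)\leq1.
\end{equation}
Both operators are Lipschitz in $X$. Indeed, they are Lipschitz functions of the self-adjoint operator $V\mapsto XV-VX$, and such functions are Lipschitz in the Frobenius norm.

For $X,M\in\cE$ put $X(t)=\ell(e^{tM},e^X)$. The divided-difference formula for the derivative of the logarithm gives
\begin{equation}\label{eq:ode}
X'(t)=-H(X(t))M,\qquad |X(t)-X|\leq(1+|X|+|M|)|M|\quad(0\leq t\leq1),
\end{equation}
where the bound uses $|X(t)|\leq|X|+|M|$. Thus $H(X)$ is the Hessian of $\frac12d^2(\cdot,e^X)$ at $I$. By Taylor's theorem, with $Y=\ell(z,y)$,
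\begin{equation}\label{eq:taylor}
|V|^2\leq d^2(\Emap_z(V),y)-|Y|^2+2\ip YV\leq(1+|Y|+|V|)|V|^2.
\end{equation}

\subsection{Fr\'echet mean}
The Fr\'echet mean $m=m(x)$ of $x=(x_1,\ldots,x_N)$ minimizes $\sum_jd^2(m,x_j)$, and solves $\sum_j\ell(m,x_j)=0$. For commuting matrices it is $\exp(N^{-1}\sum_j\log x_j)$. It satisfies \cite[Thm.~6.3]{Sturm}
\begin{equation}\label{eq:lip}
d(m(x),m(x'))\leq N^{-1}\textstyle\sum_jd(x_j,x_j').
\end{equation}
Write $M=\log m$, $X_j=\log x_j$ and $\bar X=N^{-1}\sum_jX_j$. Integrating \eqref{eq:ode} gives
\begin{equation}\label{eq:karcher}
\bar X=\bar HM,\qquad \bar H=\frac1N\sum_j\int_0^1H(X_j(t))\,dt\geq1.
\end{equation}
In particular $|M|\leq|\bar X|$. We put $\hat P=m(S_1,\ldots,S_N)$. By \eqref{eq:split}, its shape is the Fr\'echet mean of the shapes $S_j^\circ$.

\subsection{Busemann functions}
Let $\cA\subset\cE$ be the diagonal matrices. For $y\in\cM$ let $y_{[k]}$ be the leading $k\times k$ block, and define $A(y)\in\cA$ by $A_1+\cdots+A_k=\log\det y_{[k]}$. For $u\in\cA$ with nondecreasing entries put
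\[
b_u(y)=-\ip u{A(y)}=\sum_{k<p}(u_{k+1}-u_k)\log\det y_{[k]}.
\]
Extend this to all $u\in\cE$ by $b_{U\cdot u}(U\cdot y)=b_u(y)$ for unitary $U$. The functions $e^{-b_u}$ are the generalized power functions of \cite{FK}.

Call $L\in G$ \emph{$u$-triangular} if it is lower triangular in an eigenbasis of $u$ ordered by increasing eigenvalue. For such $L$ the leading minors factorize, so
\begin{equation}\label{eq:cocycle}
b_u(L\cdot y)=b_u(y)+b_u(LL^H).
\end{equation}
Since $\log\det(e^Y)_{[k]}=\tr Y_{[k]}+\frac12\sum_{i\leq k<j}|Y_{ij}|^2+O(|Y|^3)$, we have near zero
\begin{equation}\label{eq:bexp}
b_u(e^Y)=-\ip uY+\tfrac12\ip Y{H_0(u)Y}+O(|u||Y|^3).
\end{equation}
The $u$-triangular matrices act transitively. Hence $b_u$ is geodesically convex and $|u|$-Lipschitz, with bounded Hessian, and $A$ is Lipschitz.

Call $u$ \emph{regular} if its eigenvalues are distinct, and put $\omega(r)=\min(r,r^2)$. Every $y\in\cM$ can be written $y=e^{t/2}\cdot e^Z$, where $e^t$ is the nearest point of $\exp\cA$ and $Z$ has zero diagonal. For $u\in\cA$, equations \eqref{eq:cocycle}, \eqref{eq:bexp} and convexity give
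\begin{equation}\label{eq:flat}
b_u(y)+\ip ut=b_u(e^Z)\geq0,\qquad b_u(e^Z)\geq c\,\omega(|Z|)\quad\text{if $u$ is regular}.
\end{equation}
The constant is locally uniform over regular $u$.

\section{Equivariance and Excess Risk}

\begin{definition}
A Borel map $T:\pdH^N\to\pdH$ is \emph{equivariant} if $T(L\cdot S_1,\ldots,L\cdot S_N)=L\cdot T(S_1,\ldots,S_N)$ for all $L\in GL(p)$. Its \emph{Riemannian risk} is $\Rr(T)=Ed^2(\Sigma,T)$, and its \emph{intrinsic bias} is $|E\ell(\Sigma,T)|^2$ \cite{OC,ZW}. Under isotropic noise neither depends on $\Sigma$.
\end{definition}

\begin{definition}
The \emph{excess risk} of the Fr\'echet mean is
\[
\Delta_N=\Rr(\hat P)-\inf\{\Rr(T):T\text{ equivariant},\ \det T=\det\hat P\}.
\]
\end{definition}

\begin{remark}\label{rem:bias}
The constraint removes the effect found in \cite{ZW}. At $\Sigma=I$ the matrix $E\log T$ is unitarily invariant, so, as in that paper, it equals $p^{-1}E\{\log\det T\}I$. All competitors of finite risk therefore have the intrinsic bias of $\hat P$. Also, by \eqref{eq:split}, $\Rr(a\hat P)-\Rr(aT)$ is the same for every constant $a>0$.\hfill$\square$
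\end{remark}

\begin{definition}
Let $\nu$ be the law of $\xi=R^\circ$, and put $\xi_j=R_j^\circ$. The \emph{excess shape risk} is
\[
\delta_N=Ed^2(I,m(\xi_1,\ldots,\xi_N))-\inf_TEd^2(I,T(\xi_1,\ldots,\xi_N)),
\]
where $T:\cM^N\to\cM$ ranges over the $G$-equivariant Borel maps.
\end{definition}

Applying such a map to the shapes and multiplying by $(\det\hat P)^{1/p}$ shows that $\Delta_N\geq\delta_N\geq0$.

\begin{definition}
A \emph{field} is a Borel assignment of a tangent vector at $m(x)$ to each $x\in\cM^N$. It is \emph{equivariant} if it commutes with the action of $G$. With $\nu_y$ the law of $y^{1/2}\cdot\xi$, define on $\cM\times\cM^N$ the $G$-invariant, $\sigma$-finite measure
\[
\Pi(dy,dx)=dy\,\textstyle\prod_j\nu_y(dx_j).
\]
\end{definition}

\section{Excess Risk at a Fixed Sample Size}

\begin{theorem}\label{thm:one}
For every non-scalar isotropic noise law and every $N\geq3$, we have $\Delta_N\geq\delta_N>0$.
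\end{theorem}

Throughout this section we fix $N\geq3$, allow constants to depend on it, and suppose for a contradiction that $\delta_N=0$.

We shall reweight the observations by functions $e^{-\lambda b_{u_j}}$ with $\sum_ju_j=0$, and let $\lambda\to\infty$. Commuting $u_j$ give an approximate form of the Cauchy equation that underlies \cite{KLR}. This forces $\nu$ to behave like a Gaussian law at large distances. For non-commuting $u_j$, the sum $\sum_jb_{u_j}$ can have an isolated minimum, as in \cite{KLM}. We show that its skewness there is incompatible with the Gaussian behaviour.

\subsection{First-order condition}

\begin{lemma}\label{lem:foc}
(i) For every bounded equivariant field $V$, we have $E\ip{\ell(m,I)}V=0$, where $m$ and $V$ are evaluated at $(\xi_1,\ldots,\xi_N)$.

(ii) For every field $v$ with $\int|v|\,d(m,y)\,d\Pi<\infty$, we have $\int\ip{\ell(m,y)}{v}\,d\Pi=0$.
\end{lemma}
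\begin{IEEEproof}
The estimator $\Emap_m(\epsilon V)$ is equivariant. By \eqref{eq:taylor}, its risk differs from that of $m$ by $-2\epsilon E\ip{\ell(m,I)}V+O(\epsilon^2)$. This proves (i).

For (ii), dominated convergence lets us assume that $v$ is bounded and vanishes unless $x_1$ lies in a fixed compact set. Define $V(x)=\int_G(L^{-1})_*v(L\cdot x)\,dL$, where the star denotes the action on tangent vectors. This field is bounded, since $L\mapsto L\cdot x_1$ carries Haar measure to volume. It is equivariant by right invariance. By Fubini's theorem, the expectation in (i) equals the integral in (ii).
\end{IEEEproof}

We shall often combine the lemma with the inequality
\begin{equation}\label{eq:convex}
g(y)\geq g(m)+\ip{\ell(m,y)}{\nabla g(m)},
\end{equation}
valid for geodesically convex $g$ differentiable at $m$.

\subsection{Tails of the noise}

\begin{lemma}\label{lem:tails}
$Ee^{a\,d(I,\xi)}<\infty$ for every $a>0$.
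\end{lemma}
\begin{IEEEproof}
Put $r_j=d(I,\xi_j)$ and $\Phi(t)=\Pr(r_1\geq t)$ for real $t$. Choose $D\geq1$ with $\Pr(r_1\leq D)\geq1/2$. For $s\geq4ND$ consider the invariant event
\[
{\cal B}=\{d(\xi_1,\xi_2)\geq s,\ \ d(\xi_j,\xi_2)\leq2D\text{ for all }j\geq3\}.
\]
It has probability at least $2^{1-N}\Phi(s+D)$.

The mean of $(\xi_1,\xi_2,\ldots,\xi_2)$ is at distance $d(\xi_1,\xi_2)/N$ from $\xi_2$. So on $\cal B$, \eqref{eq:lip} gives $d(m,\xi_2)\geq s/N-2D\geq s/(2N)$. Apply Lemma~\ref{lem:foc}(i) and \eqref{eq:convex} with $g=d(\cdot,\xi_2)$ and $V=1_{\cal B}\nabla g(m)$. We obtain $E\{r_21_{\cal B}\}\geq s\Pr({\cal B})/(2N)$, and hence
\[
\frac s{4N}\Pr({\cal B})\leq E\{r_21_{\cal B}1_{r_2\geq s/(4N)}\}.
\]
Given $r_2=t$, the event $\cal B$ forces $r_1\geq s-t$ and $r_3\geq t-2D$. Independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:boot}
\Phi(s+D)\leq\frac Cs\,\Phi\Big(\frac s{4N}\Big)^{1/2}\sup_{0\leq t\leq s}\Phi(s-t)\Phi(t-2D).
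\end{equation}
Values $t>s$ are omitted because they give no more than $t=s$.

Choose $s_0\geq4ND$ with $C/s_0\leq e^{-2}$, and put $a=1/(s_0+3D)$. The bound $\Phi(t)\leq e^{1-at}$ is trivial for $t\leq s_0+D$. If it holds up to $s\geq s_0$, then \eqref{eq:boot} gives
\[
\Phi(s+D)\leq e^{-a(s-2D)}\leq e^{1-a(s+D)}.
\]
It therefore holds for all $t$. Finally, \eqref{eq:boot} turns any bound $\Phi(t)\leq Ce^{-at}$ into one with exponent $a(1+1/(8N))$. Iteration proves the lemma.
\end{IEEEproof}

\subsection{Exponential tilting}
By Lemma~\ref{lem:tails}, $\kappa(u)=\log Ee^{-b_u(\xi)}$ is finite. Let $\nu^u=e^{-b_u-\kappa(u)}\nu$. For regular $u=U\cdot u_0$, with $u_0\in\cA$ increasing, put
\[
A_u(y)=U\cdot A(U^H\cdot y),\qquad \alpha(u)=\int A_u\,d\nu^u.
\]
The function $\alpha$ is continuous and commutes with unitary conjugation. On the regular part of $\cA$ it is the gradient of $\kappa|_{\cA}$.

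Given regular $u_1,\ldots,u_N$ with sum zero, put $B=\sum_jb_{u_j}$ and
\[
\Pi_\lambda=\textstyle\prod_je^{-\lambda b_{u_j}(x_j)-\kappa(\lambda u_j)}\;\Pi.
\]
The weight depends only on $x$, so Lemma~\ref{lem:foc}(ii) also holds for $\Pi_\lambda$. By isotropy and \eqref{eq:cocycle}, the marginal of $y$ under $\Pi_\lambda$ is $e^{-\lambda B(y)}dy$. Given $y$,
\begin{equation}\label{eq:rep}
x_j=L_j\cdot\eta_j,\qquad \eta_j\sim\nu^{\lambda u_j}\text{ independent},
\end{equation}
where $L_j$ is $u_j$-triangular and $L_jL_j^H=y$. Put $a_j=A_{u_j}(\eta_j)$, so that $Ea_j=\alpha(\lambda u_j)$.

\begin{lemma}\label{lem:close}
We have $d(x_j,e^{a_j})\leq d(I,y)+\varepsilon_j$, where $\varepsilon_j$ is a function of $\eta_j$ and $\|\varepsilon_j\|_q=O(\lambda^{-1/3})$ as $\lambda\to\infty$, locally uniformly over regular $u_j$.
\end{lemma}
\begin{IEEEproof}
Drop the index $j$ and take $u$ diagonal and increasing. Let $\Lambda\in\cA$ list the log-eigenvalues of $\eta$ in nondecreasing order. Put $r=d(\eta,e^\Lambda)$ and $\beta=b_u(\eta)-b_u(e^\Lambda)$. We claim that
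\begin{equation}\label{eq:beta}
c\,\omega(r)\leq\beta\leq|u|r.
\end{equation}
The upper bound is the Lipschitz property. For the lower bound write $\eta=e^{t/2}\cdot e^Z$ as in \eqref{eq:flat}. The log-determinant of the trailing block of size $p-k$ is a function $b_v$ with $v\in\cA$. At $\eta$ it is at least $\sum_{i>k}t_i$ by \eqref{eq:flat}, and at most $\sum_{i>k}\Lambda_i$ by eigenvalue interlacing. Hence
\[
\ip u{\Lambda-t}=\sum_{k<p}(u_{k+1}-u_k)\sum_{i>k}(\Lambda_i-t_i)\geq c|\Lambda-t|.
\]
Now $\beta=\ip u{\Lambda-t}+b_u(e^Z)$ and $r\leq|\Lambda-t|+|Z|$, so \eqref{eq:beta} follows from \eqref{eq:flat}.

Given $\Lambda$, the matrix $\eta$ has density proportional to $e^{-\lambda\beta}$ with respect to the invariant probability $\mu$ on the unitary orbit of $e^\Lambda$. All balls of radius $1/\lambda$ centred on this orbit have the same mass $\mu_0>0$. Thus $\int e^{-\lambda\beta}d\mu\geq e^{-|u|}\mu_0$.

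By comparing volumes, a maximal $1/\lambda$-separated subset of the part of the orbit where $r\leq s$ has at most $C\lambda^ne^{Cs}$ points. So $\mu(r\leq s)\leq C\lambda^ne^{Cs}\mu_0$, and
\[
E\{r^q1_{r>\lambda^{-1/3}}\mid\Lambda\}\leq C\lambda^n\Big(e^{-c\lambda^{1/3}}+\sum_{k\geq1}(k+1)^qe^{(C-c\lambda)k}\Big).
\]
This bound does not depend on $\Lambda$, and gives $\|r\|_q=O(\lambda^{-1/3})$.

The function $s\mapsto d(L\cdot e^{s\Lambda},e^{s\Lambda})$ is convex. It is bounded for $s\geq0$, because the lower triangular matrix $e^{-s\Lambda/2}Le^{s\Lambda/2}$ is bounded and has a fixed diagonal. It is therefore nonincreasing, and $d(L\cdot e^\Lambda,e^\Lambda)\leq d(y,I)$. Also $|a-\Lambda|=|A(\eta)-A(e^\Lambda)|\leq Cr$. The triangle inequality proves the lemma with $\varepsilon=Cr$.
\end{IEEEproof}

\subsection{Commuting tilts}

\begin{lemma}\label{lem:gauss}
There is $\sigma>0$ such that, for every regular $u$ and $\eta\sim\nu^{\lambda u}$, as $\lambda\to\infty$,
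\[
\alpha(\lambda u)=\sigma^2\lambda u+O(\lambda^{-1/3}),\qquad \|A_u(\eta)-\sigma^2\lambda u\|_q=O(1).
\]
\end{lemma}
\begin{IEEEproof}
By conjugation it suffices to work in $\cA$. We first show that, locally uniformly over regular $u_1,\ldots,u_N\in\cA$ with sum zero,
\begin{equation}\label{eq:cauchy}
\textstyle\sum_j\alpha(\lambda u_j)=O(\lambda^{-1/3}).
\end{equation}

By \eqref{eq:cocycle}, $\Pi_\lambda$ is invariant under $\exp\cA$. Write $y=e^{t/2}\cdot y_0$, with $t\in\cA$ and $y_0=WW^H$, where $W$ is unit lower triangular. Volume corresponds to left Haar measure on the triangular group, which is a multiple of $dt\,dW$. Let $E_0$ denote expectation when $W$ has density proportional to $e^{-\lambda B(y_0)}$ and $x$ is given by \eqref{eq:rep} with $y=y_0$.

Since $A(y_0)=0$ and $A$ is Lipschitz, $d(I,y_0)$ is at most a constant times the distance from $y_0$ to $\exp\cA$. By \eqref{eq:flat}, and since $\nabla B(I)=0$,
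\[
c\,\omega(d(I,y_0))\leq B(y_0)\leq Cd^2(I,y_0).
\]
Also $\det y_0=1$ and $\tr y_0=p+|W-I|^2$, so $d(I,y_0)$ lies between constant multiples of $\log(1+|W-I|)$. Hence $E_0$ is well defined for large $\lambda$, and $E_0d(I,y_0)=O(\lambda^{-1/2})$.

Fix a unit vector $w\in\cA$ and a probability density $\chi$ on $\cA$. Apply Lemma~\ref{lem:foc}(ii) to $\Pi_\lambda$ and the field $\chi(A(x_1))\nabla b_w(m)$. The quantity $\ip{\ell(m,y)}{\nabla b_w(m)}$ is invariant under $\exp\cA$, whereas $A(e^{t/2}\cdot x_1)=t+A(x_1)$. Integration over $t$ thus removes $\chi$, and the integral converges absolutely because $E_0d(m,y_0)<\infty$. With \eqref{eq:convex} we obtain
\[
E_0b_w(m)\leq E_0b_w(y_0)\leq C\lambda^{-1/2}.
\]
Put $\bar a=N^{-1}\sum_ja_j$. The $a_j$ commute, so Lemma~\ref{lem:close} and \eqref{eq:lip} give $E_0d(m,e^{\bar a})=O(\lambda^{-1/3})$. Since $b_w(e^{\bar a})=-\ip w{\bar a}$, we find $-\ip w{E\bar a}\leq C\lambda^{-1/3}$. This holds for every unit $w$, proving \eqref{eq:cauchy}.

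We solve \eqref{eq:cauchy} by the iteration of Hyers \cite{Hyers}. Put $k=1-N$, so $|k|\geq2$. The tuple $(u,\ldots,u,ku)$ gives $\alpha(k\lambda u)-k\alpha(\lambda u)=O(\lambda^{-1/3})$, and the same holds for $-u$. Hence $\alpha_\infty(u)=\lim_{i\to\infty}k^{-i}\alpha(k^iu)$ exists and is continuous on the regular set. Summing a geometric series gives, locally uniformly,
\[
\alpha(\lambda u)=\alpha_\infty(\lambda u)+O(\lambda^{-1/3}).
\]
Moreover $\sum_j\alpha_\infty(u_j)=0$ for every regular tuple with sum zero.

Complete a pair $u,v$ with $N-2$ copies of $-(u+v)/(N-2)$. This shows that $\alpha_\infty(u)+\alpha_\infty(v)$ depends only on $u+v$ when $u$, $v$ and $u+v$ are regular. By continuity, $u+v$ need not be regular. Thus $\alpha_\infty(u+w)-\alpha_\infty(u)$ depends only on $w$. It is additive and continuous in $w$, so $\alpha_\infty$ is affine, and the zero-sum identity makes it linear. A linear map of $\cA$ commuting with all coordinate permutations is scalar. So $\alpha_\infty(u)=\gamma u$ for some real $\gamma$.

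Take $u$ strictly increasing. The tilted mean $\ip u{\alpha(\lambda u)}=\gamma\lambda|u|^2+o(1)$ converges to the essential supremum of $-b_u(\xi)$. This supremum is positive: the support of $\nu$ contains some $e^\Lambda$ with $\Lambda\neq0$ diagonal and nondecreasing, and $\ip u\Lambda>0$. Hence $\gamma>0$, and we set $\sigma^2=\gamma$.

Finally, for $w\in\cA$ with $|w|\leq1$ and large $\lambda$,
\[
\log Ee^{\ip w{A_u(\eta)}}=\int_0^1\ip w{\alpha(\lambda u+sw)}\,ds=\sigma^2\lambda\ip wu+O(1).
\]
This gives the moment bounds.
\end{IEEEproof}

\subsection{Non-commuting tilts}
The next lemma is geometric and does not involve $\nu$.

\begin{lemma}\label{lem:skew}
There are regular $u_1,\ldots,u_N\in\cE$ with sum zero and the following properties. The operator $\cK=\sum_jH_0(u_j)$ is positive definite. If $y$ has density proportional to $e^{-\lambda B}$ and $Y=\log y$, then $\|Y\|_q=O(\lambda^{-1/2})$, and $\lambda EY$ tends to a nonzero limit $\theta$ as $\lambda\to\infty$.
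\end{lemma}
\begin{IEEEproof}
Suppose first only that $\cK>0$. Then
\[
B(e^Y)=\tfrac12\ip Y{\cK Y}+\tfrac16B_3[Y,Y,Y]+O(|Y|^4)
\]
for a symmetric tensor $B_3$, and $B(e^Y)\geq c\,\omega(|Y|)$ by convexity. Laplace's method gives the moment bounds and
\[
\lambda EY\to-\tfrac12\cK^{-1}g,\qquad g_i=\textstyle\sum_{k,l}(B_3)_{ikl}(\cK^{-1})_{kl}.
\]
Since $\nabla B(I)=0$, the Riemannian and coordinate Hessians of $B$ differ by $O(|Y|^2)$. So $g$ is the gradient at $I$ of $\log\det\operatorname{Hess}B$. It remains to arrange that $\cK>0$ and $g\neq0$.

We use the $p$-dimensional irreducible representation of $\mathfrak{sl}_2$. Let $\rho$ be diagonal with entries $k-(p+1)/2$. Let $Q$ have entries $Q_{k+1,k}=\sqrt{k(p-k)}$ and zeros elsewhere. Then $[\rho,Q]=Q$ and $[Q,Q^T]=2\rho$. With $U_\varphi=\exp\{\varphi(Q^T-Q)/2\}$, it follows that
\[
\rho_\varphi:=U_\varphi\cdot\rho=\rho\cos\varphi+\tfrac12(Q+Q^T)\sin\varphi.
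\]
For small $\epsilon>0$ take
\[
u_1=\rho_\epsilon,\qquad u_2=\rho_{-\epsilon},\qquad u_3=\cdots=u_N=-\frac{2\cos\epsilon}{N-2}\,\rho.
\]
Then $\cK=\cK(2\cos\epsilon,\epsilon)$, where
\[
\cK(s,\varphi)=sH_0(\rho)+H_0(\rho_\varphi)+H_0(\rho_{-\varphi}).
\]
For $s>0$ and $0<\varphi<\pi$, a matrix in the kernel commutes with $\rho$ and with $Q+Q^T$. It is thus scalar, and zero since it is traceless. Hence $\cK(s,\varphi)>0$.

Let $\varphi(t)$ solve $\varphi'=\frac12\sin\varphi$ with $\varphi(0)=\epsilon$. The matrix $L(t)=U_{-\epsilon}e^{t\rho/2}U_{\varphi(t)}$ satisfies
\[
L(0)=I,\qquad L^{-1}L'=\tfrac12(\rho\cos\varphi-Q\sin\varphi),
\]
so it is lower triangular. By \eqref{eq:cocycle}, $b_{\rho_\epsilon}(e^{t\rho/2}\cdot y)-b_{\rho_{\varphi(t)}}(y)$ is constant in $y$. The same holds with both angles negated, and the other terms of $B$ change only by constants. Therefore
\begin{equation}\label{eq:dethess}
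\det\operatorname{Hess}B(e^{t\rho})=\det\cK(2\cos\epsilon,\varphi(t)).
\end{equation}

The function $\det\cK(s,\varphi)$ is real analytic, because $H_0(\rho_\varphi)$ is obtained from $H_0(\rho)$ by conjugation. It vanishes at $\varphi=0$, where $\rho$ lies in the kernel. For $1\leq s\leq2$ we have $\frac12\cK(2,\varphi)\leq\cK(s,\varphi)\leq\cK(2,\varphi)$. So the determinant equals $\varphi^kD(s,\varphi)$, with $k\geq1$ independent of $s$, $D$ analytic, and $D(s,0)>0$ on $[1,2]$.

Its logarithmic derivative in $\varphi$ is then $k/\varphi+O(1)$, uniformly in $s$. For small $\epsilon$, \eqref{eq:dethess} has a positive derivative at $t=0$, and so $g\neq0$.
\end{IEEEproof}

\subsection{Completion of the argument}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Take the $u_j$ of Lemma~\ref{lem:skew}. For large $\lambda$, normalize $\Pi_\lambda$ to a probability measure. Under it, $Y=\log y$, $X_j=\log x_j$ and $M=\log m$ have finite moments of all orders. We compute $\lim\lambda EM$ in two ways.

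Lemma~\ref{lem:foc}(ii) and \eqref{eq:convex}, with $g=d^q(I,\cdot)$ and $q\geq2$, give $\|M\|_q\leq\|Y\|_q=O(\lambda^{-1/2})$. The same lemma with constant $v\in\cE$ gives $E\ell(m,y)=0$. By \eqref{eq:H} and \eqref{eq:ode},
\[
|\ell(m,y)-(Y-M)|\leq(|Y|+|M|)^3.
\]
Hence $EM=EY+O(\lambda^{-3/2})$, and
\begin{equation}\label{eq:first}
\lambda EM\to\theta\neq0.
\end{equation}

On the other hand, Lemma~\ref{lem:close} gives $\|X_j-a_j\|_q=O(\lambda^{-1/3})$. By Lemma~\ref{lem:gauss} and $\sum_ju_j=0$,
\[
\|X_j-\sigma^2\lambda u_j\|_q=O(1),\qquad \|\bar X\|_q=O(1),\qquad E\bar X=O(\lambda^{-1/3}).
\]
By \eqref{eq:ode}, $\sup_{0\leq t\leq1}|X_j(t)-\sigma^2\lambda u_j|$ has $L^q$ norm $O(\lambda^{1/2})$. From \eqref{eq:H} and the Lipschitz property of $H_0$ we get $N\bar H=\sigma^2\lambda\cK+{\cal R}$, with $\|{\cal R}\|_q=O(\lambda^{1/2})$. Equation \eqref{eq:karcher} becomes
\[
\sigma^2\lambda\cK M=N\bar X-{\cal R}M.
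\]
The right side is bounded in every $L^q$, so $\|M\|_q=O(\lambda^{-1})$. This improves the bound on ${\cal R}M$ to $O(\lambda^{-1/2})$. Taking expectations gives $\lambda EM\to0$, which contradicts \eqref{eq:first}.
\end{IEEEproof}

\section{Order of the Excess Risk}

\begin{theorem}\label{thm:two}
Let the noise be isotropic and non-scalar. There are $c,C>0$, depending on its law, such that the following hold for all $N\geq3$.
\begin{enumerate}
\item[(a)] $\Delta_N\geq cN^{-3}$.
\item[(b)] If $R^\circ$ is not Riemannian Gaussian on $\cM$, then $cN^{-1}\leq\Delta_N\leq CN^{-1}$.
\item[(c)] If $R$ is Riemannian Gaussian on $\pdH$, then every equivariant $T$, with no constraint on its determinant, has $\Rr(T)\geq\Rr(\hat P)-CN^{-3}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:one}, it suffices to prove the lower bounds on $\Delta_N$ for large $N$. Take $x_j=\xi_j$ and $X=\log\xi$. By isotropy and irreducibility, $EX=0$, the covariance operator of $X$ is a scalar $s>0$, and $EH(X)$ is a scalar $h\geq1$.

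Since $|M|\leq|\bar X|$, the variables $N|M|^2$ are uniformly integrable, and $\Delta_N\leq E|M|^2\leq C/N$. By \eqref{eq:ode}, the Lipschitz property of $H$ and the law of large numbers, $\bar H\to h$ in probability. So \eqref{eq:karcher} gives the usual linearization (compare \cite{BP})
\[
M=\bar X/h+o_P(N^{-1/2}).
\]

\emph{Non-Gaussian shape.}
Let $f:\cE\to\cE$ be smooth and compactly supported, and let it commute with unitary conjugation. Then $Ef(X)=0$, and
\[
V_f=N^{-1}\textstyle\sum_jf(\ell(m,\xi_j))
\]
is a bounded equivariant field. Let $\Gamma_f$ be the derivative of $Y\mapsto Ef(\ell(e^Y,\xi))$ at zero, and put $\bar f=N^{-1}\sum_jf(X_j)$. Taylor's theorem gives $|V_f|\leq|\bar f|+C|M|$ and
\begin{equation}\label{eq:Vf}
V_f=\bar f+\Gamma_f\bar X/h+o_P(N^{-1/2}).
\end{equation}
By uniform integrability,
\[
NE\ip M{V_f}\to\gamma(f):=h^{-1}\{E\ip X{f(X)}+(s/h)\tr\Gamma_f\}.
\]
Since $\ell(m,I)=-M$, \eqref{eq:taylor} shows that the risk of $\Emap_m(\epsilon V_f)$ minus that of $m$ is at most
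\[
N^{-1}\{2\epsilon\gamma(f)+C\epsilon^2+o(1)\},\qquad|\epsilon|\leq1.
\]
If $\gamma(f)\neq0$ for some $f$, a small fixed $\epsilon$ of the opposite sign gives $\delta_N\geq c/N$ for large $N$.

Suppose instead that $\gamma(f)=0$ for all $f$, and put $\sigma^2=s/h$. Our frame is parallel along geodesics through $I$. So $\tr\Gamma_f$ is the expected divergence at $I$ of $y\mapsto f(\ell(y,\xi))$. The isometry $\xi^{-1/2}$ sends $(I,\xi)$ to $(\xi^{-1},I)$. Thus, with $y=\xi^{-1}$ and $v(y)=f(-\log y)$,
\[
E\{\sigma^2\operatorname{div}v(y)-\ip{\log y}{v(y)}\}=0.
\]
This holds for every smooth, compactly supported, unitarily invariant vector field $v$. Averaging over the unitary group removes the invariance requirement.

It follows that the law of $\xi^{-1}$, multiplied by $\exp\{d^2(I,\cdot)/(2\sigma^2)\}$, has zero distributional gradient. It is therefore a multiple of volume. As inversion is an isometry, $\xi$ is Riemannian Gaussian. This proves (b), and also (a) in that case.

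\emph{Gaussian shape: reduction to a posterior mean.}
Let $\nu$ be Riemannian Gaussian with parameter $\sigma$. Put $Z_j=\ell(m,\xi_j)$ and
\[
k(Y,Z)=\tfrac12d^2(e^Y,e^Z),\qquad F(Y)=\textstyle\sum_j\{k(Y,Z_j)-k(0,Z_j)\}.
\]
Under $\Pi$, given the sample, $Y=\ell(m,y)$ has density proportional to $e^{-F(Y)/\sigma^2}J(Y)$. Its mean $\bar Y$ is an equivariant field.

For an invariant integrable function $\Psi(y,x)$ and any probability density $\chi$ on $\cM$, unimodularity gives
\[
E\Psi(I,\xi_1,\ldots,\xi_N)=\int\Psi(y,x)\chi(x_1)\,d\Pi.
\]
We may therefore replace $\Psi$ by its conditional mean given $x$, as in \cite{MH}. In particular, $E\ip{\ell(m,I)}V=E\ip{\bar Y}V$ for square-integrable equivariant fields $V$.

Use the lower bound in \eqref{eq:taylor} with $V=\ell(m,T)$, for any equivariant $T$ of finite risk. Use the upper bound with $V=\frac14\bar Y1_{|\bar Y|\leq1}$. The result is
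\begin{equation}\label{eq:sandwich}
\tfrac1{16}E\{(6-|M|)|\bar Y|^21_{|\bar Y|\leq1}\}\leq\delta_N\leq E|\bar Y|^2.
\end{equation}
We shall show that $N^{3/2}\bar Y$ is bounded in every $L^q$ and converges in law to a nonzero Gaussian vector. Then \eqref{eq:sandwich} gives $\delta_N\leq CN^{-3}$, and $\delta_N\geq cN^{-3}$ for large $N$.

\emph{Gaussian shape: size of the posterior mean.}
For $|Y|\leq1$, each derivative of $k$ of fixed order is at most $Ce^{C|Z|}$ in norm. To see this, differentiate
\[
\log P=\int_0^\infty\{(1+t)^{-1}I-(P+tI)^{-1}\}\,dt
\]
at $P=e^{-Y/2}\cdot e^Z$. For a sufficiently large $C_0$ put $\Xi=N^{-1}\sum_je^{C_0(|X_j|+|M|)}$. Since $X$ has all exponential moments and $|M|\leq|\bar X|$, we have $\|\Xi\|_q=O(1)$ and $\|M\|_q=O(N^{-1/2})$.

Let $\Theta(Z)=\partial_Y^3k(0,Z)$ and $F_3=\sum_j\Theta(Z_j)$. As $k(-Y,-Z)=k(Y,Z)$, the function $\Theta$ is odd. The law of $X$ is symmetric, so $E\Theta(X)=0$. By \eqref{eq:ode}, $|F_3-\sum_j\Theta(X_j)|\leq CN\Xi|M|$. Hence $\|F_3\|_q=O(N^{1/2})$.

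We have $F(0)=0$, $\nabla F(0)=0$, and $F(Y)\geq N|Y|^2/2$ by \eqref{eq:taylor}. Also $N^{-1}\nabla^2F(0)\to h$ in probability. For $|Y|\leq1$,
\begin{equation}\label{eq:odd}
F(Y)\leq CN\Xi|Y|^2,\qquad F(Y)-F(-Y)=\tfrac13F_3[Y,Y,Y]+O(N\Xi|Y|^5).
\end{equation}
Since $J$ is even,
\[
\bar Y=\frac{\int Y\{e^{-F(Y)/\sigma^2}-e^{-F(-Y)/\sigma^2}\}J(Y)\,dY}{2\int e^{-F(Y)/\sigma^2}J(Y)\,dY}.
\]
The denominator is at least $c(N\Xi)^{-n/2}$. The region $|Y|>1$ contributes $O(e^{-cN})$ to either integral. The expression in braces has modulus at most $\sigma^{-2}|F(Y)-F(-Y)|e^{-N|Y|^2/(2\sigma^2)}$. So \eqref{eq:odd} gives
\[
|\bar Y|\leq C\,\Xi^{n/2}N^{-2}(|F_3|+\Xi),
\]
which proves the $L^q$ bounds.

Now rescale $Y$ by $N^{1/2}$. On events where $\Xi$ and $N^{-1/2}|F_3|$ are bounded, the same estimates justify dominated convergence. The limiting Gaussian weight has covariance $\sigma^2/h$, and its fourth moments give
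\[
N^{3/2}\bar Y=-\frac{\sigma^2}{2h^2}N^{1/2}V_f+o_P(1),\qquad f(Z)_i=\textstyle\sum_l\Theta(Z)_{ill}.
\]
This $f$ is not compactly supported, but \eqref{eq:Vf} still holds by the exponential bounds on its derivatives. The central limit theorem gives a Gaussian limit with covariance proportional to that of $f(X)+\Gamma_fX/h$. Since $X$ has full support, the limit is nonzero unless $f$ is linear.

The vector $f(Z)$ is the gradient at $Y=0$ of the coordinate Laplacian of $k(\cdot,Z)$. In normal coordinates, passing to the Riemannian Laplacian changes this gradient by a fixed linear function of $\partial_Yk(0,Z)=-Z$. The Riemannian Laplacian is $\tau(\ell(e^Y,e^Z))$, where $\tau(Z)=\tr H(Z)$. By \eqref{eq:ode} its gradient is $-H(Z)\nabla\tau(Z)$. This equals $-\nabla\tau(Z)$, because $\nabla\tau(Z)$ commutes with $Z$.

The function $\tau$ is nonconstant and grows at most linearly, so $\nabla\tau$ is not linear. Thus $f$ is not linear. This completes the proof of (a).

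Finally let $R$ be Riemannian Gaussian on $\pdH$. By \eqref{eq:split}, $R^\circ$ is Riemannian Gaussian and is independent of the normal variable $\log\det R$. Given the determinants, $T^\circ$ is an equivariant function of the shapes, so it gains at most $\delta_N\leq CN^{-3}$ over $\hat P^\circ$. Given the shapes, $\log\det T$ is a translation-equivariant function of the $\log\det S_j$. It cannot improve on their mean $\log\det\hat P$ \cite{Pitman}. This proves (c).
\end{IEEEproof}

\begin{remark}
The constant $c$ is not explicit, since Theorem~\ref{thm:one} is proved by contradiction. It must depend on the law, because $\Delta_N\leq E|\log R^\circ|^2/N$.\hfill$\square$
\end{remark}

\section{Comparisons}\label{sec:comp}

\subsection{Scalar noise}
The theorem of \cite{KLR} concerns $N\geq3$ independent copies $Z_j$ of a centred real variable. It states that $E\{\bar Z\mid Z_1-\bar Z,\ldots,Z_N-\bar Z\}=0$ only if that variable is normal or constant. Together with Theorem~\ref{thm:one}, it gives a complete classification.

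\begin{corollary}
Let $p\geq1$ and $N\geq3$, and let the noise be isotropic. Some constant multiple of $\hat P$ minimizes the Riemannian risk among equivariant estimators if and only if $R=e^ZI$, with $Z$ normal or constant.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:one} and Remark~\ref{rem:bias} exclude non-scalar noise. Let $R=e^ZI$ and $\Sigma=I$. On scalar data an equivariant estimator is unitarily invariant. It thus equals $e^{t(Z_1,\ldots,Z_N)}I$ for a translation-equivariant $t$, and has risk $pEt^2$. Every such $t$ occurs: apply it to the $p^{-1}\log\det S_j$ and multiply $\hat P^\circ$ by $e^t$.

The almost surely unique minimizer is $\bar Z$ minus its conditional mean given the residuals. It has the form $\bar Z+\text{constant}$ exactly in the stated cases.
\end{IEEEproof}

\subsection{Two matrices}
Theorem~\ref{thm:one} fails for $N=2$. Suppose that $R^{-1}$ has the law of $R$, as it does for Riemannian Gaussian noise. For equivariant $T$, the estimators
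\[
T'=T(S_2,S_1),\qquad T''=T(S_1^{-1},S_2^{-1})^{-1}
\]
have the same risk as $T$. Since $\hat PS_1^{-1}\hat P=S_2$ and $\hat PS_2^{-1}\hat P=S_1$, equivariance gives $T'=\hat P(T'')^{-1}\hat P$. So $\hat P$ is the geodesic midpoint of $T'$ and $T''$. Convexity gives $\Rr(\hat P)\leq\Rr(T)$, and hence $\Delta_2=0$.

\subsection{Complex Wishart matrices}
In the model of \cite{ZW}, $KR$ is complex Wishart with $K\geq p$ degrees of freedom and identity covariance. Take $p\geq2$. The shape has density proportional to $(\tr\xi)^{-Kp}$ on $\cM$, so Theorem~\ref{thm:two}(b) applies.

Here the best competitor follows from the conjugacy argument of \cite{MH}. Let $\bar S$ be the simple average. With Riemannian volume as prior, the posterior density of $\Sigma$ is proportional to
\[
(\det\Sigma)^{-KN}\exp\{-KN\tr(\Sigma^{-1}\bar S)\}.
\]
It is invariant under every congruence fixing $\bar S$, so its Fr\'echet mean has shape $\bar S^\circ$. The infimum defining $\Delta_N$ is therefore attained by $(\det\hat P/\det\bar S)^{1/p}\bar S$. Even when it is given exactly the intrinsic bias of the Fr\'echet mean, the simple average keeps an advantage of order $N^{-1}$.

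\section{Conclusions}
For $N\geq3$, no non-scalar isotropic noise law with a finite intrinsic second moment makes the sample Fr\'echet mean, or a constant multiple of it, the best equivariant estimator. Its excess Riemannian risk has order $N^{-1}$ unless the noise has Riemannian Gaussian shape, and is always at least of order $N^{-3}$. Riemannian Gaussian noise attains the latter order. The case against the Fr\'echet mean made in \cite{ZW} thus needs neither the Wishart assumption nor the bias, and $N^{-3}$ is the exact order to which it holds across all these models.

\begin{thebibliography}{99}
\bibitem{ZW} L.~Zhuang and A.~T.~Walden, ``Intrinsic analysis of the sample Fr\'echet mean and sample mean of complex Wishart matrices,'' arXiv:1711.10646, 2017.
\bibitem{OC} J.~M.~Oller and J.~M.~Corcuera, ``Intrinsic analysis of statistical estimation,'' \emph{Ann. Statist.}, vol.~23, pp.~1562--1581, 1995.
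\bibitem{Smith} S.~T.~Smith, ``Covariance, subspace, and intrinsic Cram\'er--Rao bounds,'' \emph{IEEE Trans. Signal Process.}, vol.~53, pp.~1610--1630, 2005.
\bibitem{Said} S.~Said, L.~Bombrun, Y.~Berthoumieu and J.~H.~Manton, ``Riemannian Gaussian distributions on the space of symmetric positive definite matrices,'' arXiv:1507.01760, 2015.
\bibitem{Pitman} E.~J.~G.~Pitman, ``The estimation of the location and scale parameters of a continuous population of any given form,'' \emph{Biometrika}, vol.~30, pp.~391--421, 1939.
\bibitem{KLR} A.~M.~Kagan, Yu.~V.~Linnik and C.~R.~Rao, ``On a characterization of the normal law based on a property of the sample average,'' \emph{Sankhy\=a A}, vol.~27, pp.~405--406, 1965.
\bibitem{MH} A.~McCormack and P.~Hoff, ``Equivariant estimation of Fr\'echet means,'' arXiv:2104.03397, 2021.
\bibitem{JS} W.~James and C.~Stein, ``Estimation with quadratic loss,'' in \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~361--379.
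\bibitem{MHStein} A.~McCormack and P.~Hoff, ``The Stein effect for Fr\'echet means,'' arXiv:2009.09101, 2020.
\bibitem{BP} R.~Bhattacharya and V.~Patrangenaru, ``Large sample theory of intrinsic and extrinsic sample means on manifolds, II,'' \emph{Ann. Statist.}, vol.~33, pp.~1225--1259, 2005.
\bibitem{Pennec} X.~Pennec, ``Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime,'' arXiv:1906.07418, 2019.
\bibitem{Bhatia} R.~Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{Sturm} K.-T.~Sturm, ``Probability measures on metric spaces of nonpositive curvature,'' \emph{Contemp. Math.}, vol.~338, pp.~357--390, 2003.
\bibitem{FK} J.~Faraut and A.~Kor\'anyi, \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{KLM} M.~Kapovich, B.~Leeb and J.~Millson, ``Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity,'' \emph{J. Differential Geom.}, vol.~81, pp.~297--354, 2009.
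\bibitem{Hyers} D.~H.~Hyers, ``On the stability of the linear functional equation,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~27, pp.~222--224, 1941.
\end{thebibliography}

\end{document}
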